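# Fitting Weighted Ordinal Dominance Cones to Accepted and Rejected Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal weights $(\omega,\gamma)$ bound the exchange rates between consecutive categories of an ordinal optimization problem. Klamroth, Stiglmayr and Sudhoff Santos introduced them to remove unwanted solutions, such as long detours, from the efficient set. We ask the inverse question: which weights remove one given solution while another one remains efficient?

We show that this question is as hard as solving arbitrary systems of polynomial inequalities. Deciding whether such weights exist is complete for the existential theory of the reals, even for an explicit list of paths with unit edge lengths. The set of these weights can have the homotopy type of any finite simplicial complex, and with $K$ categories all of its rational points may need $2^{\Omega(K)}$ bits. The same holds if all solutions but one are to remain efficient. For fixed $K$, instances with $m$ solutions can be solved in $m^{O(K)}$ steps, and the order of this exponent is optimal under the exponential time hypothesis. Without the weights $\gamma$ the problem is NP-complete, and polynomially many bits suffice.

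**Keywords:** multiple objective programming, ordinal costs, polyhedral ordering cones, preference elicitation, existential theory of the reals

## 1 Introduction

Suppose that the streets of a city are sorted into ordered safety categories, and that a cyclist is shown all ordinally efficient routes between two places. Some of them will be unreasonable, since a long detour on safe streets is never dominated by a short unsafe route. Klamroth et al. (2026) address this by marginal weights $\omega_i$ and $\gamma_i$, which bound the exchange rate between categories $i$ and $i+1$ from both sides. Larger weights give a larger ordering cone and fewer efficient routes. In their case study, the weights are taken from a small grid and the surviving routes are inspected.

A cyclist will often find it easier to point at routes than to name exchange rates: this detour should go, but that route should stay. With two categories, such a statement gives simple bounds on the weights. With more categories, a detour that trades distant categories only bounds a product of weights. This product has to be distributed over the intermediate categories without losing the accepted routes.

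In this paper, we determine how difficult this is. Accepting alone is easy, and so is rejecting alone. One accepted and one rejected route, however, suffice to encode any bounded set defined by strict polynomial inequalities with integer coefficients (Theorem 11). This settles the complexity of the problem and the possible homotopy types of its solution set. It also shows that a grid of weights may have to be doubly exponentially fine (Theorem 12). The effect comes from the two-sided bounds. For $\gamma=\mathbf 0$, all conditions become linear after a change of variables.

Ordinal shortest paths are studied in Schäfer et al. (2020), and the standard ordinal cone in Klamroth et al. (2023). The closest work is Klamroth et al. (2026), where the weighted cone is defined and its facets are derived. Weuste and Stiglmayr (2026) consider representations of the non-dominated set for polyhedral cones. In all these articles the cone is given. To our knowledge, the inverse question has not been studied for weighted ordinal cones.

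For scalarizations, the corresponding question is the subject of weight set decomposition. The components are convex polytopes for weighted sums (Przybylski et al., 2010) and star-shaped unions of polytopes for the weighted Tchebycheff norm (Helfrich et al., 2023). Preference parameters are fitted to examples by linear programming in Jacquet-Lagrèze and Siskos (1982), and by mixed-integer linear programming in Barbati and Greco (2026). Our results exclude a polynomial-time reduction to mixed-integer linear programming for marginal weights, unless $\mathrm{NP}=\exists\mathbb R$.

The model for our main theorem is the universality theorem of Mnëv (1988) for point configurations, see also Shor (1991). Three devices are borrowed from this area: splitting polynomials into elementary operations, moving all variables close to $1$ (cf. Abrahamsen et al., 2022), and repeated squaring (Goodman et al., 1989). The new step is to express the resulting systems by comparisons in a weighted ordinal cone, of which only one is a dominance.

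The paper proceeds as follows. Section 2 defines the fitting problem. Section 3 collects facts on polynomial inequalities and derives a normal form. Section 4 contains the main results and some special cases, and Section 5 concludes.

## 2 Suitable Weights for Ordinal Costs

Let $\eta_1,\dots,\eta_K$ be categories, ordered from best to worst. The *counting vector* $c(x)\in\mathbb Z^K_{\geq}$ of a solution $x$ records the total length of its elements in each category. We consider the weights of Klamroth et al. (2026) in the ordinal case $\omega\geq\mathbf 1$, that is,
$$\Omega=\{(\omega,\gamma)\in\mathbb R^{K-1}\times\mathbb R^{K-1}:\ \omega_i\ge1,\ \gamma_i\ge0,\ \omega_i\gamma_i<1\ \text{for all } i\}.$$
The set of numerical representations and the weighted ordinal ordering cone are
$$\mathcal V=\{\nu\in\mathbb R^K_{\geq}:\ \gamma_i\nu_{i+1}\le\nu_i\le\nu_{i+1}/\omega_i\ \text{for all } i\},\qquad C=\{z\in\mathbb R^K:\ \nu^\top z\ge0\ \text{for all }\nu\in\mathcal V\}.$$
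The cone $C$ grows with the weights. It is pointed, because $\mathcal V$ has interior points. A solution $x$ *dominates* $x'$ if $c(x')-c(x)\in C\setminus\{0\}$, and a solution is *efficient* if it is not dominated.

**Definition 1.** An *instance* consists of an explicitly listed set $X$ of $m\geq 2$ solutions with distinct counting vectors, a set $X^+\subseteq X$ of *accepted* solutions and a set $X^-\subseteq X\setminus X^+$ of *rejected* solutions. Weights $(\omega,\gamma)\in\Omega$ are *suitable* if every accepted solution is efficient and no rejected solution is. The set of suitable weights is denoted by $\Lambda$. The *weight fitting problem* (WFP) asks whether $\Lambda\neq\emptyset$.

Dominance is invariant under translation, so we may specify an instance by arbitrary integer vectors. After a translation into the positive orthant, they are the counting vectors of internally disjoint paths between two nodes, with all edges of length one. If the entries are polynomially bounded, this graph has polynomial size.

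Dominance can be tested in one pass over the categories. A continuous analogue of this switching rule appears in Meyer (1977).

**Lemma 2.** *For $z\in\mathbb R^K$ and $(\omega,\gamma)\in\Omega$, define*
$$h_1=z_1,\qquad h_{i+1}=z_{i+1}+\min\{\gamma_ih_i,\ h_i/\omega_i\}.\tag{1}$$
*Then $z\in C$ if and only if $h_K\ge0$. If $z_j=0$ for all $j>i$, this is equivalent to $h_i\ge0$.*

*Proof.* We claim that $h_i$ is the minimum of $\sum_{j\le i}\nu_jz_j$ subject to $\nu_i=1$ and the constraints of $\mathcal V$ among $\nu_1,\dots,\nu_i$. This is clear for $i=1$. If $\nu_{i+1}=1$, then $\nu_i$ ranges over $[\gamma_i,1/\omega_i]$. For fixed $\nu_i$, the least value of the first $i$ terms is $\nu_ih_i$ by induction. Minimizing over $\nu_i$ gives (1).

Every nonzero $\nu\in\mathcal V$ has $\nu_K>0$, which proves the first statement. The second holds because the minimum in (1) is negative exactly if $h_i$ is. ∎

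Note that (1) multiplies a nonnegative $h_i$ by $\gamma_i$ and a negative one by $1/\omega_i$.

**Example 3.** Consider four paths with counting vectors $(6,2,0)$, $(2,2,1)$, $(0,3,1)$ and $(2,0,2)$. We accept the first, reject the second, and fix $\omega=\mathbf 1$. By Lemma 2, the second path is dominated if and only if $\gamma_1\ge\frac12$ or $\gamma_2\ge\frac12$. It dominates the first path if $\gamma_1\gamma_2\ge\frac14$, so these two options exclude each other. Both $\gamma=(\frac12,0)$ and $\gamma=(0,\frac12)$ are suitable. Hence the set of suitable $\gamma$ is disconnected.

## 3 Polynomial Inequalities and Chain Systems

### 3.1 Semialgebraic Sets

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a Boolean combination of polynomial inequalities with integer coefficients has a real solution. It contains NP. We use the following known results.

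**Theorem 4.**

1. (Mnëv, 1988; Shor, 1991; see Matoušek, 2014) *Given a sign $\pm1$ for every triple from $\{1,\dots,N\}$, it is $\exists\mathbb R$-complete to decide whether there are $N$ points in the plane whose triples have these orientations.*
2. (Basu et al., 2006) *Consider $r$ polynomials in $d$ variables, of degree at most $\Delta$, where $\Delta\ge2$, and with integer coefficients of at most $\tau$ bits. Their realizable sign vectors can be listed in time $(r\Delta)^{O(d)}\tau^{O(1)}$. The sets realizing these sign vectors have $(r\Delta)^{O(d)}$ connected components in total. If all the polynomials are positive at some point, then they are all positive at a rational point with $\tau\Delta^{O(d)}$ bits.*
3. (Durfee, 1983) *If $f:\mathbb R^d\to\mathbb R_{\geq}$ is continuous, proper and semialgebraic, then $\{f<\varepsilon\}$ is homotopy equivalent to $\{f=0\}$ for all sufficiently small $\varepsilon>0$.*

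We also need a simple fact on slack variables.

**Lemma 5.** *Let $O\subseteq\mathbb R^a\times\mathbb R^b_{>}$ be open, and let $U$ be its projection to $\mathbb R^a$. Suppose that $(\xi,\sigma)\in O$ and $0<\sigma'\le\sigma$ (componentwise) imply $(\xi,\sigma')\in O$. Then the projection $O\to U$ is a homotopy equivalence.*

*Proof.* Every point of $U$ has a neighborhood on which $(\xi,\varepsilon\mathbf 1)\in O$ for some constant $\varepsilon>0$. A partition of unity yields a continuous function $\varepsilon:U\to\mathbb R_>$ with $(\xi,\varepsilon(\xi)\mathbf 1)\in O$. Move $\sigma$ linearly to the componentwise minimum of $\sigma$ and $\varepsilon(\xi)\mathbf 1$, and from there to $\varepsilon(\xi)\mathbf 1$. This is a deformation retraction of $O$ onto a graph over $U$. ∎

### 3.2 A Normal Form

**Definition 6.** A *polynomial system of length $n$* consists of monomials $p_1,\dots,p_n$ in variables $\xi_1,\dots,\xi_d$ and of integers $f_{ij}$. Here $p_j=\xi_j$ for $j\le d$, and $p_j=p_{j'}p_{j''}$ with $j',j''<j$ for $j>d$. Its solution set is
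$$U=\Bigl\{\xi\in(0,1)^d:\ f_{i0}+\sum_{j=1}^nf_{ij}\,p_j(\xi)>0\ \text{ for } i=1,\dots,r\Bigr\}.$$

A *chain system of length $q$* has variables $t_1,\dots,t_q$ and the constant $t_{q+1}=1$. Its constraints are
$$\frac1D<t_1<\dots<t_q<1,\qquad \sum_{j=1}^{q+1}\ell_jt_j>0\quad(\ell\in\mathcal L),\qquad t_j\,t_{j+2}<\kappa_j\,t_{j+1}\,t_{j+3}\quad(j\in J).\tag{2}$$
Here $D\ge2$ is an integer, $\mathcal L\subset\mathbb Z^{q+1}$ is finite, $J\subseteq\{1,\dots,q-3\}$, and the numbers $\kappa_j\in(0,1)$ are rational.

Up to scaling and translation, every bounded set defined by finitely many strict polynomial inequalities over $\mathbb Q$ is such a set $U$. The length $n$ does not count the inequalities, which will matter when $K$ is fixed.

**Lemma 7.** *Let a polynomial system of length $n$ with $r$ inequalities and $|f_{ij}|\le B$ be given. One can construct in polynomial time a chain system with $D=2$, $q\le10n$ and $|\mathcal L|=r+O(n)$, whose numerators and denominators are polynomially bounded in $n$ and $B$, such that the following holds. An affine map with integer coefficients sends its solution set $T$ onto $U$, and this map is a homotopy equivalence $T\to U$.*

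*Proof.* Put $q=10n-9d$ and $\delta=1/(32(q+1))$.

First, we replace the monomials by estimates. For $j>d$ we introduce variables $u_j,v_j\in(0,1)$, and for $j\le d$ we write $u_j=v_j=\xi_j\in(0,1)$. We require
$$u_j>u_{j'}u_{j''},\qquad v_j<v_{j'}v_{j''},\qquad f_{i0}+\sum_{j\geq1:\,f_{ij}>0}f_{ij}v_j+\sum_{j\geq1:\,f_{ij}<0}f_{ij}u_j>0\tag{3}$$
for all $j>d$ and all $i$. By induction, $v_j\le p_j(\xi)\le u_j$. Thus (3) implies $\xi\in U$.

Since the system is triangular, we may use the slacks $u_j-u_{j'}u_{j''}$ and $v_{j'}v_{j''}-v_j$ as coordinates in place of $u_j$ and $v_j$. For $\xi\in U$, all sufficiently small positive slacks are feasible by continuity. Decreasing the slacks of a feasible point moves every $u_j$ and $v_j$ towards $p_j(\xi)$, again by induction, and hence preserves feasibility. By Lemma 5, the projection onto $U$ is a homotopy equivalence.

Second, we give each of the $2(n-d)$ product constraints its own variables. Such a constraint reads $\alpha\beta<\zeta$ or $\alpha\beta>\zeta$, with variables $\alpha,\beta,\zeta\in(0,1)$. Since
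$$(1+\delta\alpha)(1+\delta\beta)-(1+\delta\alpha+\delta\beta+\delta^2\zeta)\cdot1=\delta^2(\alpha\beta-\zeta),$$
it can be written as $L_1L_3<L_2L_4$ with affine functions $L_i$ that take values in $[1,1+3\delta]$. We replace it by
$$y_1>L_1,\quad y_2<L_2,\quad y_3>L_3,\quad y_4<L_4,\quad y_1y_3<y_2y_4,$$
with four new variables $y_i\in(1-4\delta,1+4\delta)$. These conditions can be met if and only if $L_1L_3<L_2L_4$. They are preserved when the slacks $|y_i-L_i|$ decrease, so Lemma 5 applies again.

Third, we rescale. Replace each variable $\alpha$ of (3) by $y=1+\delta\alpha$. There are now $q$ variables, all restricted to $(1-4\delta,1+4\delta)$. Number them $y_1,\dots,y_q$ such that each quadruple from the second step is consecutive and keeps its order. Put
$$t_j=\mu_jy_j,\qquad\text{where}\quad\mu_j=\frac{q+1}{2(q+1)-j}.$$
We have $\mu_0=\frac12$, $\mu_{q+1}=1$ and $\mu_{j+1}-\mu_j=\mu_j\mu_{j+1}/(q+1)\ge8\delta$. As $|t_j-\mu_j|<4\delta$, the inequalities $\frac12<t_1<\dots<t_q<1$ hold automatically. The product constraints take the form in (2) with $\kappa_j=\mu_j\mu_{j+2}/(\mu_{j+1}\mu_{j+3})<1$. All other constraints are strict affine inequalities.

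A variable $\alpha$ of (3) with number $j$ is recovered as $\alpha=32\bigl((2q+2-j)t_j-(q+1)\bigr)$, which gives the required map. Multiplying the affine inequalities by $\delta^{-2}$ makes their coefficients integers that are polynomially bounded. ∎

## 4 The Set of Suitable Weights

We begin with upper bounds. Then we show that every chain system arises from an instance with a single rejected solution. The unit vectors of $\mathbb R^K$ are denoted by $e^1,\dots,e^K$.

### 4.1 Properties

**Theorem 8.** *The problem (WFP) belongs to $\exists\mathbb R$. If the entries of the counting vectors have at most $\tau$ bits, then the following holds.*

1. *(WFP) can be solved in time $2^{O(K^2)}m^{O(K)}\tau^{O(1)}$, and $\Lambda$ has at most $2^{O(K^2)}m^{O(K)}$ connected components.*
2. *If $\Lambda\ne\emptyset$, then $\Lambda$ contains a rational point with $\tau K^{O(K)}$ bits.*

*Proof.* For each difference $z$ of two counting vectors, introduce variables $h_1,\dots,h_K$. Each step of (1) is a Boolean combination of polynomial conditions, and suitability depends only on the signs of the values $h_K$. This proves membership in $\exists\mathbb R$.

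Each step of (1) is nondecreasing in $h_i$. Hence $h_K$ is the minimum of $\nu^\top z$ over the $2^{K-1}$ vectors with $\nu_K=1$ and $\nu_i\in\{\gamma_i\nu_{i+1},\nu_{i+1}/\omega_i\}$. After multiplication by $\prod_i\omega_i$, these values are polynomials of degree at most $2K$ in the weights. We obtain at most $2^{K-1}m^2$ polynomials whose signs decide which points of $\Omega$ are suitable. The first statement follows from Theorem 4(2).

For the second statement, take suitable weights and increase all of them slightly. The negative polynomials stay negative. The new nonzero numerical representations lie in the interior of the old set $\mathcal V$. Thus all polynomials that belong to a previously dominating pair are now positive. The new weights therefore satisfy a system of strict inequalities, including $\omega_i>1$, $\gamma_i>0$ and $\omega_i\gamma_i<1$, all of whose solutions are suitable. Theorem 4(2) applies again. ∎

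### 4.2 Description of Semialgebraic Sets by Suitable Weights

The next lemma combines separate comparisons into one instance, at the cost of one category.

**Lemma 9.** *Let $z^0$ and the elements of a finite set $Z$ be nonzero vectors in $\mathbb Z^K$ whose last entry is zero. There is an instance with $|X^+|=|X^-|=1$ whose suitable weights are exactly those with*
$$\omega_{K-1}<2,\qquad\gamma_{K-1}<\tfrac14,\qquad z^0\in C,\qquad z\notin C\quad(z\in Z).\tag{4}$$
*There is a second instance, with $|X^-|=1$ and $X^+=X\setminus X^-$, whose suitable weights are exactly those that satisfy (4) and $-z\notin C$ for all $z\in Z$. Both instances have at most $2|Z|+6$ solutions. Their entries are polynomially bounded in $K$, $|Z|$ and the entries of the given vectors.*

*Proof.* Let $z^1,\dots,z^p$ be the elements of $Z$ together with $e^K-2e^{K-1}$ and $4e^{K-1}-e^K$. By Lemma 2, the two additional vectors lie outside $C$ if and only if $\omega_{K-1}<2$ and $\gamma_{K-1}<\frac14$. Put
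$$R=1+8\max_{0\le j\le p}\|z^j\|_1,\qquad g=R\,(e^K-3e^{K-1}).$$
The first instance consists of the two groups $\{0,z^0\}$ and $\{g,g-z^1,\dots,g-z^p\}$, and the point $g$ is accepted. The second consists of the groups $\{jg,\ jg+z^j\}$ for $j=0,\dots,p$. In both instances $z^0$ is rejected.

In both instances, suitable weights satisfy $z^j\notin C$ for $j\ge1$. We may therefore restrict attention to weights with $\omega_{K-1}<2$ and $\gamma_{K-1}<\frac14$. Then $\mathcal V$ contains vectors $\nu'$ and $\nu''$ whose last two entries are $(1,2)$ and $(1,4)$, respectively. All their entries lie in $[0,4]$, and $\nu'^\top g=-R$, $\nu''^\top g=R$.

Two points from different groups differ by a nonzero integer multiple of $g$ plus a vector of $\ell_1$-norm less than $R/4$. On this difference, $\nu'$ and $\nu''$ take opposite signs, so the two points are incomparable. Moreover, each of the two additional vectors has a positive product with $\nu'$ or $\nu''$, so its negative is not in $C$.

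Thus efficiency is decided within the groups. The point $z^0$ is dominated exactly if $z^0\in C$, and then $0$ is efficient because $C$ is pointed. The other groups give the remaining conditions. ∎

In the following construction, the rejected solution is a detour which uses $D$ edges of the best category to avoid one edge of category $\eta_{K-1}$. Rejecting it bounds a product of weights from below. Every affine inequality is then expressed as an upper bound on the same product, and needs no category of its own.

**Lemma 10.** *Let $T$ be the solution set of the chain system (2), and let $K=q+3$. Put*
$$z^0=De^1-e^{q+2}.$$
*Let $Z$ consist of the following vectors, scaled by their denominators, where $M_\ell=\|\ell\|_1+1$:*
$$M_\ell\,z^0-\sum_{j=1}^{q+1}\ell_j\,e^{j+1}\quad(\ell\in\mathcal L),\qquad e^{j+1}-e^{j+2}+e^{j+3}-\kappa_j\,e^{j+4}\quad(j\in J).$$
*For both instances of Lemma 9, the map given by $t_j=\gamma_{j+1}\cdots\gamma_{q+1}$, $j=1,\dots,q$, sends $\Lambda$ onto $T$ and is a homotopy equivalence. The same holds for $\Lambda_{\mathbf 1}=\Lambda\cap\{\omega=\mathbf 1\}$.*

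*Proof.* Put $t_0=\gamma_1\cdots\gamma_{q+1}$. By Lemma 2, we have $z^0\in C$ if and only if $t_0\ge1/D$, regardless of $\omega$. Decreasing $\omega$ shrinks $C$ and hence preserves all other conditions in Lemma 9. Thus moving $\omega$ linearly to $\mathbf 1$ is a deformation retraction of $\Lambda$ onto $\Lambda_{\mathbf 1}$.

Now let $\omega=\mathbf 1$ and $t_0\ge1/D$. Since $\gamma_{j+1}=t_j/t_{j+1}$, the weights $\gamma_1,\dots,\gamma_{q+1}$ correspond homeomorphically to the sequences $1/D\le t_0<t_1<\dots<t_q<1$. The all-ones vector belongs to $\mathcal V$, and every $z\in Z$ has a positive sum of entries. Hence $-z\notin C$ holds automatically, and both instances have the same set $\Lambda_{\mathbf 1}$. It remains to evaluate the conditions $z\notin C$.

Consider the vector belonging to $\ell\in\mathcal L$. We claim that (1) gives
$$t_j\,h_{j+1}=M_\ell Dt_0-\sum_{i=1}^j\ell_it_i\qquad(j=0,\dots,q).$$
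This is clear for $j=0$. The right-hand side is at least $M_\ell-\|\ell\|_1>0$. So the next step of (1) uses the factor $\gamma_{j+1}$, and the claim follows by induction. One more step yields $h_{q+2}=M_\ell(Dt_0-1)-\sum_{j=1}^{q+1}\ell_jt_j$. The vector therefore lies outside $C$ if and only if
$$\sum_{j=1}^{q+1}\ell_jt_j>M_\ell\,(Dt_0-1).\tag{5}$$

For the vector belonging to $j\in J$, the recursion changes its branch twice:
$$h_{j+1}=1,\qquad h_{j+2}=\gamma_{j+1}-1<0,\qquad h_{j+3}=\gamma_{j+1}>0,\qquad h_{j+4}=\gamma_{j+1}\gamma_{j+3}-\kappa_j.$$
This vector lies outside $C$ if and only if $\gamma_{j+1}\gamma_{j+3}<\kappa_j$, that is,
$$t_j\,t_{j+2}<\kappa_j\,t_{j+1}\,t_{j+3}.\tag{6}$$

Consequently, $\Lambda_{\mathbf 1}$ is described by (5), (6), $1/D\le t_0<\dots<t_q<1$ and $0\le\gamma_{K-1}<\frac14$. Moving $t_0$ linearly to $1/D$ and $\gamma_{K-1}$ to $0$ preserves these conditions and turns them into (2). This is a deformation retraction onto a copy of $T$. Neither retraction changes $t_1,\dots,t_q$, which completes the proof. ∎

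**Theorem 11.** *Let $U$ be the solution set of a polynomial system of length $n$ with $r$ inequalities and $|f_{ij}|\le B$. In time polynomial in $n$, $r$ and $B$, one can construct an instance of (WFP) and a map $\pi:\Omega\to\mathbb R^d$ with the following properties.*

1. *$X$ is the set of paths between two nodes of a graph with unit edge lengths. There are $K\le10n+3$ categories and $m=O(n+r)$ paths.*
2. *Exactly one path is rejected. One may require either that exactly one path is accepted or that all other paths are accepted.*
3. *The components of $\pi$ are multilinear polynomials in $\gamma$ with integer coefficients.*
4. *$\pi$ maps $\Lambda$ onto $U$, and $\pi:\Lambda\to U$ is a homotopy equivalence. The same holds for $\Lambda_{\mathbf 1}$.*

*Proof.* Apply Lemma 10 to the chain system of Lemma 7, and let $\pi$ be the composition of the two maps. All entries of the resulting instance are polynomially bounded, so it is realized by a graph of polynomial size as in Section 2. ∎

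### 4.3 Complexity, Precision and Topology

**Theorem 12.** *The following statements hold for instances with unit edge lengths and one rejected path. They hold both for $|X^+|=1$ and for $X^+=X\setminus X^-$, and they remain true if $\omega=\mathbf 1$ is prescribed.*

1. *(WFP) is $\exists\mathbb R$-complete.*
2. *Every finite simplicial complex is homotopy equivalent to the set of suitable weights of some instance.*
3. *For every $k$ there is an instance of size polynomial in $k$, with $K\le10k+23$ and $\Lambda\ne\emptyset$, in which all suitable rational weights need more than $2^k$ bits.*
4. *For all $k$ and $N$ there is an instance with $K\le20k+3$ and $m=O(kN)$ for which $\Lambda$ has $N^k$ connected components.*
5. *Under the exponential time hypothesis, instances of size $S$ cannot be solved in time $F(K)\,S^{o(K)}$ for any computable function $F$.*

*Proof.* In each case we apply Theorem 11.

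(1) The points in Theorem 4(1) may be assumed to lie in $(0,1)^2$. Each orientation condition is then a strict bilinear inequality with coefficients $\pm1$. This gives a polynomial system of length at most $N^2+2N$. Membership in $\exists\mathbb R$ was shown in Theorem 8, and prescribing $\omega$ does not affect it.

(2) Realize the complex in the standard simplex of $\mathbb R^d$. It is the zero set of the maximum $f$ of the polynomials $-\xi_i$, $\pm(\sum_i\xi_i-1)$ and $\pm\prod_{i\in I}\xi_i$, where $I$ ranges over the non-faces. The function $f$ is nonnegative and proper. By Theorem 4(3), the set $\{f<\varepsilon\}$ has the required homotopy type for a small rational $\varepsilon$. It is bounded and defined by strict polynomial inequalities.

(3) Use the monomials $\xi_1,\xi_2,\xi_1^2,\xi_1^4,\dots,\xi_1^{2^k}$ and the inequalities $2\xi_1<1$ and $\xi_2<\xi_1^{2^k}$. Under $\pi$, suitable rational weights give a rational number $\xi_2\in(0,2^{-2^k})$. By Theorem 11(3), its denominator divides the product of the denominators of the $\gamma_i$. Hence this product exceeds $2^{2^k}$.

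(4) Use the $2k$ monomials $\xi_i,\xi_i^2$ and the inequalities
$$9\,(N\xi_i-j)^2>1\qquad(i=1,\dots,k,\quad j=0,\dots,N).$$
They say that each $N\xi_i$ has distance less than $\frac16$ from $a_i-\frac12$ for some $a_i\in\{1,\dots,N\}$. Thus $U$ consists of $N^k$ disjoint open boxes.

(5) Let $H$ be a graph on $\{1,\dots,N\}$ and let $k\le N$. To the system from part (4), add the inequalities
$$(2N\xi_i-2a+1)^2+(2N\xi_j-2b+1)^2>2$$
for all $i<j$ and all ordered pairs $(a,b)$ of vertices that are equal or not adjacent. If $(a_i,a_j)=(a,b)$, the left-hand side is less than $\frac29$. Hence every solution yields a clique $\{a_1,\dots,a_k\}$ of size $k$. Conversely, given such a clique, the choice $N\xi_i=a_i-\frac12$ makes every left-hand side at least $4$.

No new monomials are needed, so the instance has $K=O(k)$ and size $N^{O(1)}$. Under the exponential time hypothesis, the existence of a $k$-clique cannot be decided in time $F(k)N^{o(k)}$ (Chen et al., 2006). ∎

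Since $\Lambda$ is semialgebraic, it has the homotopy type of a finite simplicial complex. Part (2) thus describes all homotopy types that occur. Parts (4) and (5) show that the exponents of $m$ in Theorem 8(1) have the right order.

**Remark 13.** In these instances, most of the weights $\gamma_i$ are close to $1$. This only serves to keep the numbers small. For an integer $\varrho\ge2$, one may instead take $\mu_j=\varrho^{\,j-q-1}$ and $D=\varrho^{\,q+1}$ in the last step of the proof of Lemma 7. The ordering in (2) is still automatic, $\kappa_j=\varrho^{-2}$, and Lemma 10 applies unchanged. All suitable weights then satisfy $\gamma_i=(1+O(1/K))/\varrho$ for $2\le i\le K-2$. The reduction remains polynomial if edge lengths are encoded in binary.

### 4.4 Special Cases

Each of the following changes makes the problem solvable in polynomial time.

- *No rejected solutions.* It suffices to test $(\omega,\gamma)=(\mathbf 1,\mathbf 0)$, which gives the smallest cone.
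- *No accepted solutions.* Suitable weights exist if and only if there are $x\in X$ and $0<\nu_1<\dots<\nu_K$ with $\nu^\top c(x)<\nu^\top c(x')$ for all $x'\in X^-$. This can be tested by $m$ linear programs. For necessity, take $\nu$ in the interior of $\mathcal V$ and let $x$ minimize $\nu^\top c$. For sufficiency, take $\omega_i=\nu_{i+1}/\nu_i$ and $\gamma_i$ slightly below $1/\omega_i$.
- *Arbitrary cones and one rejected solution $x^-$.* Suppose that every pointed convex cone containing the standard ordinal cone $C_o$ is allowed. Then it suffices to test the cones $C_o+\mathbb R_{\geq}\,(c(x^-)-c(x))$ for $x\neq x^-$, which is again linear programming.

An intermediate case is $\gamma=\mathbf 0$, where the cone has only $K$ facets.

**Theorem 14.** *If $\gamma=\mathbf 0$ is prescribed, then (WFP) is NP-complete, and every solvable instance has suitable weights with polynomially many bits. Hardness holds for unit edge lengths and one rejected path, both for $|X^+|=1$ and for $X^+=X\setminus X^-$.*

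*Proof.* Put $W_j=\omega_1\cdots\omega_{j-1}$. By Klamroth et al. (2026, Section 4.3), we have $z\in C$ if and only if
$$\sum_{j\ge i}W_jz_j\ge0\qquad(i=1,\dots,K).\tag{7}$$
Guess a dominating solution for each rejected one. For each $x\in X^+$ and $x'\ne x$, guess an inequality in (7) that $c(x)-c(x')$ violates. What remains is a system of weak and strict linear inequalities in $1=W_1\le\dots\le W_K$. This proves membership in NP and the bound on the number of bits.

For hardness, we ask whether a graph on $\{1,\dots,N\}$ has an independent set of size $k\le N$. By inserting isolated vertices and adjusting $k$, we may assume that consecutive vertices are not adjacent. Put $K=N+2$, $\delta=1/(4N^2)$, $\varepsilon=\delta/(2N)$ and $a^i=e^{i+1}-(1+\varepsilon)e^i$. After clearing denominators, apply Lemma 9 to
$$z^0=e^{N+1}-(1+k\delta)e^1,\qquad Z=\{a^i-\delta e^i:\ i\le N\}\cup\{\varepsilon^{-1}a^i+a^j:\ i<j\text{ adjacent}\}.$$
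The last nonzero entry of each $z\in Z$ is positive, so $-z\notin C$ holds automatically by (7).

Suppose that $\omega$ is suitable. Then $\prod_{i\le N}\omega_i\ge1+k\delta$, and $\omega_i<1+\varepsilon+\delta$ for $i\le N$. The set $I=\{i\le N:\omega_i\ge1+\varepsilon\}$ is independent, because $a^i\in C$ for $i\in I$ and $C$ is a convex cone. If $|I|<k$, then
$$\prod_{i\le N}\omega_i\le\exp\bigl((k-\tfrac12)\delta\bigr)\le1+(k-\tfrac12)\delta+N^2\delta^2<1+k\delta,$$
which is a contradiction.

Conversely, let $I$ be an independent set of size $k$. Put $\omega_i=1+\delta$ for $i\in I$ and $\omega_i=1$ otherwise. Then $z^0\in C$ and $a^i-\delta e^i\notin C$. Now consider the vector of two adjacent vertices $i<j$. If $j\notin I$, the sum in (7) starting at $j$ equals $-\varepsilon W_j<0$. Otherwise $i\notin I$, and the sum starting at $i$ equals $-W_i+(\delta-\varepsilon)W_j$. This is negative because $W_j\le\exp(N\delta)<2$. Thus (4) holds. ∎

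## 5 Conclusion

We have studied which marginal weights remove some solutions from the efficient set and retain others. One solution of each kind already makes the problem $\exists\mathbb R$-complete, and the set of suitable weights can be as complicated, up to homotopy, as any semialgebraic set. The two types of weights play different roles. Fitting $\omega$ with $\gamma=\mathbf 0$ is a disjunctive linear problem, whereas fitting $\gamma$ with $\omega=\mathbf 1$ is already as hard as the general problem.

The lower bounds need many categories. For a fixed number, such as the four safety categories of Klamroth et al. (2026), Theorem 8 gives a polynomial algorithm, although it relies on general methods of real algebraic geometry. A practical method for this case would be useful. It also remains open where the worst-case number of bits lies between the bounds $2^{\Omega(K)}$ and $\tau\,2^{O(K\log K)}$.
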